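# Sparse Fast Fourier Transform for Generally $K$-Sparse Signals in Optimal Word-RAM Time at Moderate Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Fourier algorithms for noisy signals spend much of their time on short dense FFTs. This keeps their running time about a logarithmic factor above the number of samples that must be read. We remove that factor at moderate precision, for power-of-two lengths $N$, on a randomized word RAM with $\Theta(\log N)$-bit words.

Let $x$ be any signal scaled so that $\|\hat x\|_2\le1$, let $\sigma_K$ be the error of its best $K$-term approximation, and fix $0<\varepsilon\le1/10$. For every $K$, we find a $K$-term approximation with error $\sigma_K+\varepsilon$ in time $O(K\log(2N/K))$. We prove a matching lower bound that allows adaptive sampling. For $K\ge2^{\sqrt{\log N}}$, we reach error $(1+\varepsilon)\sigma_K+2^{-(\log N)^c}$ in time $O(K\log N)$, where $c>0$ is a small absolute constant. This is the running time asked for by Hassanieh, Indyk, Katabi and Price, with a larger additive error than theirs.

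Both algorithms rest on a dense result: a DFT of power-of-two length $n$ can be computed with root-mean-square relative error $2^{-(\log n)^c}$ in $O(n)$ word operations. The proof combines a recent power saving for exact Fourier circuits, for which we bound the roundoff, with a factorization from quantum computing and with word-level parallelism. The constants are far too large for practical use.

**Index Terms:** FFT, sequential decoding, sparse FFT, sparsity, word RAM.

## I. Introduction

### A. Background and Related Work

The fast Fourier transform (FFT) takes $O(N\log N)$ operations on a signal of length $N$. A signal is *generally $K$-sparse* when all of its frequencies may be non-zero but only the $K$ largest are wanted. A sparse FFT approximates these in a time governed by $K$. The basic question is how small that time can be.

Hsieh, Lu and Pei [1] take FFTs of several shifted, downsampled copies of the signal and treat the outputs as syndromes. They divide the work into the *P1 cost* of generating syndromes and the *P2 cost* of decoding them, and find that the former dominates. They regard $O(K\log K)$, the cost of one short FFT, as the ideal complexity. For generally sparse signals they attain it when $K=\Theta(N)$ and the significant frequencies are uniformly distributed.

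Hassanieh *et al.* [2], building on the random permutations of [3], handle arbitrary signals in time $O(K\log N\log(N/K))$. They ask whether $O(K\log N)$ is possible. Indyk *et al.* [4] and Kapralov [5] reduce the number of samples, eventually to $O(K\log N)$, but not the time.

Ghazi *et al.* [6] and Pawar and Ramchandran [7] assume a random support and Gaussian noise. Even then, their running times contain at least two logarithmic factors.

The known lower bounds count samples. They are $\Omega(K\log(N/K))$ for non-adaptive algorithms [8] and $\Omega(K\log(N/K)/\log\log N)$ for adaptive ones [2]. The gap in time comes from the P1 cost. In noise, one shift reveals only $O(1)$ bits about each frequency, so about $\log(N/K)$ FFTs of length $K$ are used.

OpenAI [9] recently showed that an exact DFT needs only $O(n(\log n)^{1-10^{-13}})$ operations in exact complex arithmetic with unrestricted coefficients. Used as a black box, this removes only a small part of the gap. Packing several short numbers into a word is an older way to accelerate multiplication and convolution [10], [11].

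Table I compares these results with ours.

**Table I.** Algorithms for generally $K$-sparse signals, with $\|\hat x\|_2\le1$ and fixed $\varepsilon$. The earlier bounds count arithmetic operations. Ours count word operations, including shifts and bitwise logic.

| | Time | Assumption | Error |
|---|---|---|---|
| [1] | $O(K\log K)$ | $K=\Theta(N)$, random support | model-dependent |
| [2] | $O(K\log N\log(N/K))$ | none | $(1+\varepsilon)\sigma_K+N^{-O(1)}$ |
| [5] | $K\log^{O(1)}N$ | polynomial SNR | $(1+\varepsilon)\sigma_K$ |
| [6] | $O(K\log^2N)$ | 2-D, $K=\Theta(\sqrt N)$, random model | model-dependent |
| [7] | $O(K\log^4N)$ | random model | model-dependent |
| Theorem 2(a) | $O(K\log(2N/K))$ | none | $\sigma_K+\varepsilon$ |
| Theorem 2(b) | $O(K\log N)$ | $K\ge2^{\sqrt{\log N}}$ | $(1+\varepsilon)\sigma_K+2^{-(\log N)^c}$ |

### B. Our Contributions

All results are for power-of-two lengths on a randomized word RAM.

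First, the P1 cost can be made linear. Theorem 1 computes a DFT of length $n$ in $O(n)$ time with root-mean-square relative error $2^{-(\log n)^{c_0}}$, for a constant $c_0>0$. At this precision, $K\log K$ is therefore not a barrier.

Second, we determine the time complexity of the sparse FFT at fixed accuracy. For signals with $\|\hat x\|_2\le1$ and any fixed additive error $\varepsilon\le1/10$, it is $\Theta(K\log(2N/K))$ for every $K$ (Theorems 2(a) and 3). Nothing is assumed about the support or the noise.

Third, for $K\ge2^{\sqrt{\log N}}$, time $O(K\log N)$ suffices for error $(1+\varepsilon)\sigma_K+2^{-(\log N)^c}$ (Theorem 2(b)). The question of [2] remains open when the additive term must be $N^{-O(1)}$.

Several tools are borrowed.

- The power saving is due to [9]. The network of Lemma 2, with its three-element sets and borrowed arrays, is adapted from that work. We give a complete version because we need a roundoff bound.
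- The factorization in Lemma 4 is the optimistic quantum Fourier transform of Kahanamoku-Meyer *et al.* [13], which builds on Coppersmith [12].
- We also use hashing from [2], [3], gradual SNR reduction as in [4], stack decoding [14], a Taylor-series non-uniform FFT [15], table lookup [16] and bit-slicing [17].

The new observation is that the first two tools lose only $O(\log\log n)$ bits of precision. One word then serves almost $\log n$ transforms, and the power saving pays for the overhead of packing. On the sparse side, we arrange decoding and subtraction so that they too fit within the time needed to read the samples.

### C. Organization of This Paper

Section II gives the linear-time dense transform. Section III gives the sparse algorithm and the lower bound. Section IV concludes.

## II. Linear-Time FFT at Moderate Precision

The method has three steps.

1. Compute tensor powers of a $2\times2$ matrix by a short and stable program.
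2. Approximate the DFT by a few such tensor powers.
3. Run many copies of the resulting program inside one word.

Throughout, $e(y)=e^{2\pi iy}$, $\log$ has base two, and $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes an absolute constant that may change between uses.

### A. Problem Formulation

A word has $w$ bits. Integer arithmetic, comparisons, shifts, bitwise logic, memory access, drawing a random word and reading a sample each cost one operation. The leading bit of a word can be found in $O(1)$ operations [18]. Inputs are fixed-point numbers of $O(w)$ bits.

Let $F_n$ be the unitary matrix with entries $n^{-1/2}e(st/n)$. The opposite sign is obtained by conjugation. A *program* is a straight-line sequence of moves, additions and multiplications by constants. We run programs in floating point with $p$-bit mantissas, rounding their constants to multiples of $2^{-p}$. A *monomial* matrix is a permutation matrix times a diagonal unitary matrix.

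**Lemma 1.** Let a word be divided into lanes of $O(p)$ bits. An operation given by a Boolean circuit of size $p^{O(1)}$ can be applied to all lanes in $p^{O(1)}$ word operations. One lane can be read or written in $O(1)$ operations.

*Proof.* A shift and a mask move the $j$th bit of every lane to the lowest position of that lane. One bitwise instruction then evaluates one gate in all lanes. Shifts and ORs reassemble the result. ∎

This covers floating-point addition and multiplication, and the evaluation of $e(y)$ to $p$ bits.

### B. A Stable Program for Tensor Powers

Put
$$Q=\frac12\begin{pmatrix}1+i&1-i\\1-i&1+i\end{pmatrix}.$$
This matrix is unitary, and $Q^2$ exchanges the two coordinates. Also $F_2=e^{-i\pi/4}\,\mathrm{diag}(1,i)\,Q\,\mathrm{diag}(1,i)$.

For non-zero $d\in\mathbb F_2^h$, consider the operator
$$g(t)\mapsto\tfrac{1+i}2\,g(t)+\tfrac{1-i}2\,g(t+d)$$
on functions on $\mathbb F_2^h$. Its eigenvalue on the character $(-1)^{\xi\cdot t}$ is $i^{(d\cdot\xi)^2}$, where the product is taken over the integers.

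Let $Q_d$ be the $f$th tensor power of this operator. It acts on arrays indexed by $h\times f$ binary matrices, whose $h$ rows we call *fields*. The $Q_d$ commute, each $Q_d^2$ is a translation of the index set, and $Q_d^4$ is the identity. For the $l$th coordinate direction we write $Q_l$, which applies $Q^{\otimes f}$ to field $l$. A linear change of index turns any $Q_d$ into $Q_1$.

Applying one $Q_d$ to one array is called a *pass*. Permutations, and entrywise combinations of a bounded number of arrays with constant coefficients, are called *cheap stages*.

Take $h=24$, and put $P=Q_1\cdots Q_{24}$ and $G=Q_2\cdots Q_{24}$. Let $I,J$ range over the $2024$ three-element subsets of $\{1,\dots,24\}$. We use the following arrays:

- $X_I$ and $Y_I$ for every $I$;
- $Z_{IJ}$ for every ordered pair with $|I\cap J|$ even;
- $W_1,\dots,W_{24}$.

**Lemma 2.** The simultaneous maps
$$(X_I,Y_I)\mapsto\big(GX_I,\;G(Y_I+Q_1^{-1}X_I)\big),\qquad Z_{IJ}\mapsto PZ_{IJ},\qquad W_l\mapsto PW_l$$
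can be computed with $O(1)$ cheap stages, $23$ passes on each $X_I$ and each $Y_I$, $24$ passes on each $Z_{IJ}$, and $72$ passes on each $W_l$.

*Proof.* Write $Q_I$ for the operator whose direction is the indicator of $I$.

The four triples inside a four-element set are linearly independent over $\mathbb F_2$. If $\xi$ has $s$ ones on that set, then for $f=1$ the product of their four operators has eigenvalue
$$i^{\sum_l(s-\xi_l)^2}=i^{2s^2+s}=(-1)^s\,i^s .$$
So this product equals the product of the four coordinate operators, up to a translation. Taking tensor powers gives the same statement for every $f$.

Every triple lies in a four-element set. Two triples with even intersection lie either in a common four-element set or in two disjoint ones. Hence, up to a translation, $P$ is a product of $24$ operators in independent directions that include $I$, or include both $I$ and $J$. It follows that $PQ_I^{-1}$ costs $23$ passes, and that $PQ_I^{-1}Q_J^{-1}$ costs $22$ when $|I\cap J|$ is even. Both $P$ and $P^{-1}$ cost $24$.

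Define
$$g_{Jl}=\tfrac12\big(\mathbf 1_{l\in J}-\tfrac13\big),\qquad M_{JI}=\sum_{l\in I}g_{Jl}=\tfrac12(|I\cap J|-1).$$
When $|I\cap J|$ is odd, $M_{JI}$ is $1$ for $I=J$ and $0$ otherwise. Let $\sum'_I$ run over the $I$ with $|I\cap J|$ even. Perform the following assignments in order, each for all indices.

1. $Y_J\leftarrow Y_J-\sum_lg_{Jl}W_l+\sum'_IM_{JI}Z_{IJ}$.
2. $Z_{IJ}\leftarrow Q_IZ_{IJ}+X_I$.
3. $X_I\leftarrow PQ_I^{-1}X_I$, then $W_l\leftarrow PW_l+\sum_{I\ni l}X_I$.
4. $W_l\leftarrow P^{-1}W_l$, then $Y_J\leftarrow Y_J+\sum_lg_{Jl}W_l$.
5. $Z_{IJ}\leftarrow PQ_I^{-1}Q_J^{-1}Z_{IJ}$, then $Y_J\leftarrow PQ_J^{-1}Y_J-\sum'_IM_{JI}Z_{IJ}$.
6. $Z_{IJ}\leftarrow Q_JZ_{IJ}-X_I$ and $W_l\leftarrow PW_l-\sum_{I\ni l}X_I$.

Mark initial values by a superscript $0$, and let $U_I=Q_I^{-1}X_I^0$. From Step 3 on, $X_I=PU_I$. After Step 4,
$$W_l=W_l^0+\sum_{I\ni l}U_I,\qquad Y_J=Y_J^0+\sum_IM_{JI}U_I+{\sum_I}'M_{JI}Z_{IJ}^0 .$$
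Step 5 gives $Z_{IJ}=PQ_J^{-1}(Z^0_{IJ}+U_I)$. The terms with even intersection then cancel, leaving $Y_J=PQ_J^{-1}(Y_J^0+U_J)$. Step 6 leaves $PZ_{IJ}^0$ and $PW_l^0$. The numbers of passes are as stated.

Finally, for each $I$, choose $24$ directions as above, with $I$ first. Before Step 1, re-index $X_I$ and $Y_I$ by the linear map that takes the coordinate directions to these. After Step 6, undo the translation and the re-indexing. This turns $Q_I$ into $Q_1$ and $PQ_I^{-1}$ into $G$. ∎

**Lemma 3.** There is an absolute constant $\theta\in(1/2,1)$ such that $Q^{\otimes k}$ has a program with $O(2^kk^\theta)$ instructions, arranged in $(2k)^{O(1)}$ cheap stages. With $p$-bit mantissas, its error on any input $v$ is at most $(2k)^C2^{-p}\|v\|$, provided $(2k)^C2^{-p}\le1$.

*Proof.* Bounded $k$ is handled directly. Otherwise write $k=22+72f+k'$ with $0\le k'<72$, and apply $22+k'$ of the tensor factors directly. It remains to apply $Q_1\cdots Q_{72}$ to groups of $2^{22}$ arrays with $72$ fields each.

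Since $2024^2+2\cdot2024+24<2^{22}$, a group can supply all the arrays of Lemma 2. Each array left over receives $72$ ordinary passes.

Apply Lemma 2 three times, each time for every value of the $48$ fields not involved. The arrays $Z$ and $W$ use $24$ new fields each time, and so are completely transformed. The pairs $(X,Y)$ use field $1$ and $23$ new fields each time.

Since $-Q_1^2$ is a signed permutation, we can exchange the roles of $X$ and $Y$ in the second application so that the three updates in field $1$ are
$$Y\leftarrow Y+Q_1^{-1}X,\qquad X\leftarrow X-Q_1Y,\qquad Y\leftarrow Y+Q_1^{-1}X .$$
Together they send $(X,Y)$ to $(-Q_1Y,Q_1^{-1}X)$, which is a signed permutation of $(Q_1X,Q_1Y)$. Thus $69$ passes have transformed $70$ fields of each $X$ and $Y$. Two more passes finish them.

The total number of passes in a group is
$$72\cdot2^{22}-2\cdot2024+144\cdot24=72\cdot2^{22}-592 .$$
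The number $L(k)$ of instructions per entry therefore satisfies
$$L(k)\le(72-592\cdot2^{-22})\,L(f)+O(1),\qquad f\le k/72 .$$
This gives $L(k)=O(k^\theta)$ with $\theta=\log_{72}(72-592\cdot2^{-22})<1$.

For the error, note that one level of the recursion has $O(1)$ steps, of two kinds.

- A cheap stage has boundedly many bounded entries in each row and column. Its norm is $O(1)$, and its error is $O(2^{-p})$ times the norm of its input.
- Every other step is a direct sum of identities and copies of $Q^{\otimes f}$. It is unitary, and it inherits the relative error $\epsilon_f$ of the recursive program.

Hence $\epsilon_k\le C(\epsilon_f+2^{-p})$ as long as $\epsilon_f\le1$. The recursion has depth $O(\log 2k)$, which gives both the error bound and the number of stages. ∎

### C. From Tensor Powers to the DFT

We use the Cooley–Tukey splitting. Up to permutations,
$$F_n=(F_{n_1}\otimes \mathrm{Id})\,\Omega\,(\mathrm{Id}\otimes F_{n_2}),\qquad n=n_1n_2,\quad n_1,n_2=\Theta(\sqrt n),\tag{1}$$
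where $\Omega$ is a diagonal matrix of $n$th roots of unity. These roots can be tabulated to $O(\log n)$ bits in $O(n)$ operations.

**Lemma 4.** Let $n=2^k$, $1/n\le\eta\le1/2$ and $p=\lceil C\log(2k/\eta)\rceil$, with $C$ large. There is a random program with $O(npk^\theta)$ instructions whose output with $p$-bit mantissas satisfies
$$\mathbb E\|\tilde v-F_nv\|^2\le\eta^2\|v\|^2$$
for every $v$. After $O(n)$ preprocessing, its instructions can be listed in $O(1)$ time each. If the input exponents have size $(2k)^{O(1)}$, every intermediate number fits in $O(p)$ bits.

*Proof.* Let $q=2^b$, where $b=O(\log(2k/\eta))$ is chosen below. Fewer than $b$ radix-2 layers reduce the task to the case $n=q^d$.

*The factorization.* Write $t=\sum_jt_jq^j$ and list the output digits in reverse order. Put
$$\phi(\alpha)=q^{-1/2}\big(e(s\alpha/q)\big)_{0\le s<q}.$$
Column $t$ of $F_n$ is $\bigotimes_j\phi(t_j+t_{j-1}/q+t_{j-2}/q^2+\cdots)$. Since $\|\phi(\alpha)-\phi(\alpha')\|\le2\pi|\alpha-\alpha'|$, this is within $2\pi d/q$ of
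$$\bigotimes_j\phi(t_j+t_{j-1}/q),\qquad t_{-1}=0.\tag{2}$$

Let $F_{\rm o}$ and $F_{\rm e}$ apply $F_q$ to all odd and to all even digits, respectively. Let $D_{\rm o}$ multiply the entry with digits $(y_j)$ by $\prod_{j\text{ odd}}e(y_jy_{j-1}/q^2)$. Define $D_{\rm e}$ in the same way over even $j\ge2$. Set
$$\tilde F=F_{\rm o}\,D_{\rm e}\,F_{\rm e}\,F_{\rm o}^{-1}\,D_{\rm o}\,F_{\rm o}.$$

*Its error.* Apply $\tilde F$ to the $t$th basis vector. Just before $D_{\rm e}$, the vector is a tensor product. Its even factors are $\phi(t_j)$ and its odd factors are $\psi_j=F_q^{-1}\phi(t_j+t_{j-1}/q)$.

If $D_{\rm e}$ used $t_j$ in place of each odd digit $y_j$, the final result would be exactly (2). The squared error caused by one odd digit is at most
$$4\pi^2\sum_{y=0}^{q-1}|\psi_j(y)|^2\,(y-t_j)^2/q^2 .$$
Let $\Delta\in(-q/2,q/2]$ represent $y-t_j$ modulo $q$. Summing a geometric series shows that $|\psi_j(y)|$ depends only on $\Delta$ and $t_{j-1}$, and is at most $C/(1+|\Delta|)$.

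For fixed $\Delta$ and uniform $t_j$, wrap-around has probability $|\Delta|/q$. So the mean of $(y-t_j)^2/q^2$ is at most $2|\Delta|/q$. Summing over $\Delta$ gives $O(b/q)$. The triangle inequality over the digits yields
$$n^{-1}\|\tilde F-F_n\|_{\rm Frob}^2\le Cd^2b/q .$$
Choose $b$ so that this is at most $\eta^2/4$.

*Arbitrary inputs.* Let $U$ be a uniformly random cyclic shift followed by a uniformly random modulation. Then $\mathbb E\,(Uv)(Uv)^*=\|v\|^2\,\mathrm{Id}/n$, and $F_nU=U'F_n$ for a monomial matrix $U'$. Hence $U'^{-1}\tilde FUv$ has root-mean-square error at most $\eta\|v\|/2$.

*Cost and roundoff.* The radix-2 FFT writes $F_q$ as $b$ applications of $Q$ to a single bit, separated by monomial matrices. Run these in step on all the digits concerned. The whole map becomes $O(b)$ unitary factors. Each is monomial, or consists of copies of $Q^{\otimes k'}$ with $k'\le k$.

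Lemma 3 gives the instruction count and a roundoff of $O(b(2k)^C2^{-p})\le\eta/2$. There are $(pk)^{O(1)}$ stages, and each changes the range of possible non-zero magnitudes by a factor $2^{O(p)}$. So exponents need only $O(p)$ bits.

Writing down this program takes $nk^{O(1)}$ time. To reduce that to $O(n)$, build it only for the lengths $n_1,n_2$ in (1), with error $\eta/4$ and independent coins, and reuse the two short programs. ∎

### D. Algorithm and Computational Complexity

**Theorem 1.** There is an absolute constant $c_0>0$ with the following property. Let $n$ be a power of two, let $w\ge\log n$, and let $\eta$ be either fixed or at least $2^{-(\log n)^{c_0}}$. For every input $v\in\mathbb C^n$, a randomized algorithm uses $O(n)$ word operations and returns $\tilde v$ with
$$\mathbb E\|\tilde v-F_nv\|^2\le\eta^2\|v\|^2 .$$

*Proof.* We may assume that $n$ is large and $\eta\le1/2$. Scale $v$ by a power of two so that its largest entry has order one, and round it to $O(\log n)$ bits.

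Each of the two transform steps in (1) consists of $\Theta(\sqrt n)$ transforms of the same length. Convert their inputs to floating point and pack $\Theta((\log n)/p)$ transforms side by side. Run the program of Lemma 4, with error $\eta/4$, through Lemma 1.

Packing, unpacking, permuting and multiplying by $\Omega$ cost $O(1)$ per entry. The packed programs cost
$$n\,p^{O(1)}(\log n)^{\theta-1}.$$
Since $p=O((\log n)^{c_0})$, this is $O(n)$ when $c_0$ is small enough. The factors in (1) are unitary, so the root-mean-square errors add to at most $\eta\|v\|$. ∎

## III. Sparse FFT for Generally $K$-Sparse Signals

### A. Problem Formulation

Let $N$ be a power of two, let $w=\Theta(\log N)$, and write
$$x(t)=\sum_f\hat x(f)\,e(ft/N),\qquad\|\hat x\|\le1.$$
Let $H$ index the $K$ largest coefficients, so that $\sigma_K=\|\hat x_{H^c}\|$.

The algorithm keeps an estimate $z$ supported on a set $S$. The residual spectrum is $\hat r=\hat x-z$, its signal is $r$, and its energy is $R=\|\hat r\|^2$. Unpacked arithmetic uses $O(\log N)$ bits, and we suppress its negligible roundoff.

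For a power of two $B<N$, an odd stride $a$ and a shift $\tau$, define the *syndromes*
$$m_\tau(j)=\frac1B\sum_{u=0}^{B-1}r(\tau+au)\,e(-ju/B)=\sum_f\hat r(f)\,e(f\tau/N)\,D\!\left(\frac{af}N-\frac jB\right),$$
where $D(y)=B^{-1}\sum_{u<B}e(yu)$. For uniform $\tau$, Parseval's identity gives $\mathbb E\|m_\tau\|^2=R$.

The *bucket* of $f$ is $j_f=\lfloor Baf/N+1/2\rfloor\bmod B$. Put $D_f=D(af/N-j_f/B)$, so that $|D_f|\ge2/\pi$, and write
$$m_\tau(j_f)=\hat r(f)D_f\,e(f\tau/N)+n_f(\tau).$$

**Lemma 5.** For uniform odd $a$ and uniform $\tau$, we have $\mathbb E|n_f(\tau)|^2\le CR/B$, and $\Pr(j_f=j_g)\le4/B$ for $g\ne f$.

*Proof.* Let $Y$ be the distance from $a(g-f)/N$ to the nearest integer. Modulo one, $a(g-f)/N$ is uniform over the odd multiples of some $2^{-l}$. Hence $\Pr(Y\le y)\le4y$. Sharing a bucket forces $Y\le1/B$, which proves the second claim.

Also $|D(ag/N-j_f/B)|^2\le C/(1+B^2Y^2)$, whose mean is at most $C/B$. Distinct frequencies are orthogonal as functions of $\tau$, so summing over $g$ proves the first claim. ∎

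### B. Generating Syndromes

Subtraction needs care. Several rounds will each use $\Theta(\log N)$ shifts, so we cannot spend even one operation per known frequency per shift. We subtract in packed form.

**Lemma 6.** Draw $a$ and the algorithm's coins once. One can compute vectors $\tilde m_\tau$, each determined by these choices and by $\tau$, such that for uniform $\tau$
$$\mathbb E\|\tilde m_\tau-m_\tau\|^2\le\zeta^2(1+R).$$
The cost is as follows, where $c>0$ is a small absolute constant.

(a) If $z=0$ and $\zeta$ is fixed, it is $O(B)$ per shift.

(b) Suppose $K\ge2^{\sqrt{\log N}}$, $|S|=O(K)$, $K/\log N\le B=O(K)$ and $\zeta=\Omega(2^{-(\log N)^c})$. Then a batch of $O(\log N)$ shifts costs $O(B)$ per shift, plus $O(K(\log N)^{1-c})$.

*Proof.* Part (a) follows from Theorem 1. For (b), take $c<c_0/2$, so that Theorem 1 still applies at length $B$. It remains to evaluate the signal of $z$ at the points $\tau+au$.

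Let $M=O(K)$ be a power of two that is at least $K$, $B$ and $|S|$. Take $\eta=\zeta/\log N$, and take $p=O((\log N)^c)$ from Lemma 4 at length $M$. Write $af/N\equiv(l_f+s_f)/M$ modulo one, with $l_f\in\mathbb Z_M$ and $|s_f|\le1/2$. For $0\le u<M$,
$$\sum_fz(f)\,e\!\left(\frac{f(\tau+au)}N\right)=\sum_{\nu\ge0}\frac{(2\pi iu/M)^\nu}{\nu!}\sum_lv_\nu(l)\,e(ul/M),\tag{3}$$
where
$$v_\nu(l)=\sum_{f:\,l_f=l}z(f)\,s_f^\nu\,e(f\tau/N).$$
Give each shift its own lane. A value for all the shifts then occupies $O(p)$ words.

*Phases.* Split $f$ into $O(\sqrt{\log N})$ chunks of $\lfloor\frac12\log K\rfloor$ bits. For each position and value of a chunk, tabulate its contribution to $f\tau/N\bmod1$ to $p$ bits, packed over all shifts. The tables cost $O(\sqrt K\log^2N)=O(K)$. Adding entries and applying $e(\cdot)$ in each lane gives all the phases of one frequency in $p^{O(1)}\sqrt{\log N}$ operations.

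*Evaluation.* Keep $O(p)$ terms of (3). Form each $v_\nu$ by pairwise summation, and transform it by Lemmas 4 and 1. Combine the terms while they are still packed, and unpack only the entries with $u<B$. Apart from unpacking, the cost is $Kp^{O(1)}(\log N)^\theta$. This is $O(K(\log N)^{1-c})$ for small $c$.

*Error.* Put $V^2=\sum_l\big(\sum_{f:\,l_f=l}|z(f)|\big)^2$. Cauchy–Schwarz and Lemma 5 give
$$\mathbb EV^2\le5\|z\|^2\le10(1+R).$$
Since $\|v_\nu\|\le2^{-\nu}V$, term $\nu$ of (3) has root mean square at most $\pi^\nu V/\nu!$ over $u<M$. Truncation, phase rounding and summation contribute $O(2^{-p}\log^2N)V=O(\eta V)$. The transforms contribute $O(\eta V)$.

Restricting to $u<B$ multiplies the mean square by at most $M/B=O(\log N)$. For large $N$, the result is well within the stated bound. ∎

### C. Syndrome Decoding

The procedure $\mathrm{Estimate}(A,B)$ draws $a$ and one shift $\tau$. For each $f\in A$ that shares its bucket with no other member of $A$, it returns
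$$y(f)=\tilde m_\tau(j_f)\,e(-f\tau/N)/D_f .$$
Elsewhere it returns zero. The multiplier is read to relative accuracy $\zeta\le1/10$ from tables of size $\zeta^{-O(1)}=O(K)$. The work after the syndromes is $O(|A|+B)$.

**Lemma 7.** The output satisfies $\|y\|^2\le3\|\tilde m_\tau\|^2$ and
$$\mathbb E\|y-\hat r_A\|^2\le C\big(|A|R/B+\zeta^2(1+R)\big).$$

*Proof.* Each bucket is used at most once, and $|D_f|\ge2/\pi$. This gives the first bound. With Lemma 6, it also bounds the numerical contribution by $C\zeta^2(1+R)$.

By Lemma 5, a frequency is skipped with probability at most $4|A|/B$. The terms $n_f$ contribute at most $C|A|R/B$ in expectation. ∎

The procedure $\mathrm{Locate}(B,\gamma)$ finds at most one frequency per bucket. The bucket confines $af$ to $N/B$ consecutive residues. Since $a$ is odd, it is enough to learn $f\bmod2^\rho$, where $\rho=\log(N/B)$. We search the binary tree whose nodes at level $l$ are the residues modulo $2^l$.

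Draw $a$ once. For each level $1\le l\le\rho$, draw $O_\gamma(1)$ independent *tests*, shared by all buckets. A test consists of a uniform $\tau$ and a uniform $g\in\mathbb Z_{2^l}$, and uses the shifts $\tau$ and $\tau'=\tau+gN/2^l$.

In bucket $j$, a node $v$ *agrees* with the test if the argument of $\tilde m_{\tau'}(j)/\tilde m_\tau(j)$ is within $\pi/4$ of $2\pi gv/2^l$. This angular difference is computed to accuracy $0.1$. A node *passes* if it agrees with at least three quarters of the tests at its level. Its *score* is the number of passes minus the number of failures along its path from the root.

Start with the root in a queue. Repeatedly remove a node of highest score and insert its two children. Stop when a leaf is removed, or give up after $2\rho+1$ removals.

The highest score rises by at most one per step, so an array of stacks implements the queue in $O(\rho)$ total time. Thus Locate uses $O_\gamma(\rho)$ shifts and $O_\gamma(B\rho)$ further operations. This also covers the one inversion of $a$ modulo $N$.

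**Lemma 8.** For every $\gamma\in(0,1)$ there is $C_\gamma\ge1$ with the following property. Let $A$ be a fixed set of frequencies with $|\hat r(f)|^2\ge C_\gamma R/B$. The output $L$ of $\mathrm{Locate}(B,\gamma)$ satisfies
$$\mathbb E\|\hat r_{A\setminus L}\|^2\le\gamma R+C\zeta^2(1+R).$$

*Proof.* Condition on $a$ and the coins of Lemma 6, and put $\kappa=10^{-5}$. Call $f$ *isolated* if $\mathbb E_\tau|n_f|^2\le\kappa|\hat r(f)|^2$. Call it *good* if, in addition,
$$\mathbb E_\tau|\tilde m_\tau(j_f)-m_\tau(j_f)|^2\le\kappa|\hat r(f)|^2 .$$

By Lemma 5, each $f\in A$ is isolated with probability at least $1-\gamma/2$ when $C_\gamma$ is large. Isolated frequencies with non-zero coefficients occupy distinct buckets. By Lemma 6, those that are isolated but not good therefore have expected total energy at most $\zeta^2(1+R)/\kappa$. It remains to show that a good $f$ is found with probability at least $1-\gamma/2$.

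*One level.* By Markov's inequality, with probability at least $0.98$ both syndromes of a test are within relative error $0.1$ of their main terms. The correct node then agrees.

For a wrong node $v$, the number $e(g(f-v)/2^l)$ is uniform on a non-trivial group of roots of unity of power-of-two order. Its angle from $1$ is at least $\pi/2$ with probability at least $1/2$. So a wrong node agrees with probability at most $0.52$.

With enough tests, a correct node fails, and a wrong node passes, each with probability at most a prescribed $\beta$. Different levels are independent.

*The search.* Consider a wrong node $s$ levels below its last correct ancestor. When it is removed, the queue contains a correct node, say $t\ge1$ levels below that ancestor, whose score is no larger.

Let $X$ count the passes on the $s$ wrong steps, and let $Y$ count the failures on the $t$ correct steps. Then $X+Y\ge(s+t)/2$. By Markov's inequality and Cauchy–Schwarz, this has probability at most
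$$\beta^{(s+t)/4}\big(\mathbb E\beta^{-X}\,\mathbb E\beta^{-Y}\big)^{1/2}\le\omega^{s+t},\qquad\omega=(4\beta)^{1/4}.$$

Choose $\beta$ so that $\omega=\gamma/4$. Then $\sum_{s,t\ge1}2^{s-1}\omega^{s+t}\le\omega$. Hence a wrong leaf is removed with probability at most $\omega$, and the expected number of wrong removals is at most $\omega\rho$. There are more than $\rho$ wrong removals with probability at most $\omega$. Outside these two events, the search returns $f$. ∎

### D. Top-Down Iterative Strategy and Algorithm

At fixed accuracy, one call to each procedure suffices. For a smaller additive error $\delta$, we first remove large coefficients from the top down, using the thresholds $\lambda_t=2^{-t}/K$.

Using $K$ buckets in every round would lose a factor $\log(1/\delta)$. Instead, the number of buckets follows the measured residual energy. We will show that $O(K)$ buckets suffice for all rounds together.

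Put $C_*=C_{1/40}$ and $\Lambda=10^5C_*K$. Let $B'$ be a large constant multiple of $\Lambda$, and let $\alpha$ be a small constant multiple of $\varepsilon^2$. All numbers of buckets are rounded up to powers of two, and every call uses fresh randomness.

> **Algorithm 1.** Sparse FFT for generally $K$-sparse signals.
>
> **Input:** $x$, $K$, number of rounds $T$. **Initialization:** $z=0$, $S=\emptyset$.
>
> For $t=0,\dots,T-1$, perform Lines 1–4.
>
> 1. Compute $\tilde R_t=\|\tilde m_\tau\|^2$ with $B'$ buckets and random $a,\tau$.
> 2. Set $B_t=K/T+10C_*\tilde R_t/\lambda_t$.
> 3. If $B_0+\dots+B_t\le\Lambda$, set $S\leftarrow S\cup\mathrm{Locate}(B_t,1/40)$.
> 4. Set $z\leftarrow z+\mathrm{Estimate}(S,B')$.
>
> Then perform Lines 5–7 once.
>
> 5. Set $S\leftarrow S\cup\mathrm{Locate}(C_\alpha K/\alpha,\alpha)$.
> 6. Set $z\leftarrow z+\mathrm{Estimate}(S,(K+|S|)/\alpha)$.
> 7. Return the $K$ largest entries of $z$.

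### E. Performance and Computational Complexity

**Lemma 9.** Let $0<\delta\le1$, $T=\lceil\log(50/\delta^2)\rceil$ and $\mu^2=\sigma_K^2+\delta^2$. Suppose the syndromes meet the error bound of Lemma 6 with $\zeta$ at most a small constant times $\delta$. Then, with probability at least $0.97$, the residual energy after the loop is at most $2100\mu^2$.

*Proof.* Let $R_t$ be the residual energy at the start of round $t$. Choose $B'$ and $\zeta$ so that, for $|A|\le K+\Lambda$, the bound of Lemma 7 is at most $(R+\delta^2)/800$. Require the same of the numerical terms in Lemmas 6 and 8.

Let $\mathcal A_t$ be the event that $R_s>20\mu^2$ for all $s\le t$ and that Line 3 called Locate in every earlier round. Put
$$s_t=\sum_{f\in H:\ |\hat x(f)|^2<\lambda_t}|\hat x(f)|^2 .$$

*One round.* Condition on a history in $\mathcal A_t$. Then $\mathbb E\tilde R_t\le3R_t$.

For a lower bound on $\tilde R_t$, apply Lemma 7 to the syndromes of Line 1 with $A=H\cup S$. We have $\|\hat r_A\|^2\ge0.95R_t$. With probability at least $39/40$, also $\|y-\hat r_A\|^2\le R_t/10$. In that case
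$$\tilde R_t\ge\|y\|^2/3\ge R_t/10,$$
and Lemma 8 covers every $f\in H\setminus S$ with $|\hat x(f)|^2\ge\lambda_t$.

The new residual has four parts: the tail, the small coefficients of $H$, the large coefficients that were missed, and the estimation error. Therefore
$$\mathbb E\big[R_{t+1}\mathbf 1_{\mathcal A_{t+1}}\mid\text{history}\big]\le\sigma_K^2+s_t+\left(\frac2{40}+\frac1{400}\right)R_t+\frac{R_t}{400}\le\frac{R_t}4+s_t .$$

*All rounds.* Let $u_t=\mathbb E[R_t\mathbf 1_{\mathcal A_t}]/\lambda_t$. Then $u_0\le K$ and $u_{t+1}\le u_t/2+2s_t/\lambda_t$. Each $f\in H$ contributes a geometric series of sum at most $2$ to $\sum_ts_t/\lambda_t$. Hence
$$\sum_{t\le T}u_t\le10K .$$
It follows that
$$\mathbb E\sum_{t<T}B_t\mathbf 1_{\mathcal A_t}\le2K+600C_*K\le\frac{\Lambda}{100},\qquad\Pr(\mathcal A_T)\le\frac{\lambda_Tu_T}{20\delta^2}\le\frac1{100}.$$

If $R_t>20\mu^2$ for all $t\le T$, then either $\mathcal A_T$ holds or $\sum_tB_t\mathbf 1_{\mathcal A_t}>\Lambda$. So with probability at least $0.98$ there is a first time $t^*\le T$ with $R_{t^*}\le20\mu^2$.

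*After $t^*$.* Since $S$ only grows, the energy outside $S$ stays at most $20\mu^2$. Lemma 7 gives
$$\mathbb E[R_{t+1}\mid\text{history}]\le20\mu^2+(R_t+\delta^2)/800 .$$
By induction, the mean of $R_T$ given the history at $t^*$ is at most $21\mu^2$. Markov's inequality completes the proof. ∎

**Theorem 2.** There is an absolute constant $c>0$ such that the following holds for every fixed $\varepsilon\in(0,1)$. Let $N$ be a power of two, $1\le K\le N$ and $\|\hat x\|\le1$. With probability at least $0.9$, a word-RAM algorithm returns a $K$-sparse vector $\hat x_{\rm out}$ as follows.

(a) In time $O(K\log(2N/K))$, it achieves $\|\hat x-\hat x_{\rm out}\|\le\sigma_K+\varepsilon$.

(b) If $K\ge2^{\sqrt{\log N}}$, then in time $O(K\log N)$ it achieves
$$\|\hat x-\hat x_{\rm out}\|\le(1+\varepsilon)\sigma_K+2^{-(\log N)^c}.$$

*Proof.* We first bound the effect of Line 7. Put $\Delta=\|(\hat x-z)_{H\cup S}\|$, and let $A\subseteq H\cup S$ index the $K$ largest entries of $z$. Then
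$$\|\hat x_{H\setminus A}\|\le\|z_{H\setminus A}\|+\Delta\le\|z_{A\setminus H}\|+\Delta\le\|\hat x_{A\setminus H}\|+2\Delta .$$
Hence $\|\hat x_{A^c}\|\le\sigma_K+2\Delta$, and
$$\|\hat x-\hat x_{\rm out}\|\le\sigma_K+3\Delta.\tag{4}$$

Put $\delta=2^{-(\log N)^c}$. If $N=O_\varepsilon(K)$, compute the whole spectrum by Theorem 1 with $\eta=\varepsilon\delta/30$, and apply (4) with $S=\mathbb Z_N$. Otherwise every number of buckets that is used is below $N$, and we run Algorithm 1.

*Accuracy.* Let $R$ be the residual energy before Line 5. The coefficients of $H\setminus S$ below the threshold of Lemma 8 have total energy at most $\alpha R$. Lemmas 7 and 8 and Markov's inequality give
$$\Delta^2\le C\big(\alpha R+\zeta^2(1+R)\big)$$
with probability at least $0.99$.

For (a), take $T=0$, so that $R\le1$, and let $\zeta$ be a small multiple of $\varepsilon$. Then $3\Delta\le\varepsilon$.

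For (b), take $T$ from Lemma 9, and let $\zeta$ be a small multiple of $\varepsilon\delta$. With probability at least $0.96$, we have $R\le2100\mu^2$ and $3\Delta\le\varepsilon\mu\le\varepsilon\sigma_K+\delta$. Lemma 7 also gives $\mathbb ER_t=O(1)$ in every round, so overflow of the $O(\log N)$-bit numbers has negligible probability.

*Time.* In (a), Locate uses $O(\log(2N/K))$ shifts, each costing $O(K)$ by Lemma 6(a). Decoding has the same total cost. Estimation and selection cost $O(K)$.

In (b), the calls to Locate use $O(K)$ buckets in total. Their syndromes and decoding therefore cost $O(K\log N)$, apart from subtraction. Maintaining $S$ in a search tree also costs $O(K\log N)$. There are $O(T)=O((\log N)^c)$ calls in all, and each adds $O(K(\log N)^{1-c})$ for subtraction and estimation. The sum is $O(K\log N)$. ∎

### F. A Matching Lower Bound

**Theorem 3.** Let $N\ge8$ be a power of two. Suppose an algorithm achieves $\|\hat x-\hat x_{\rm out}\|\le2\sigma_K+1/10$ with probability at least $2/3$ whenever $\|\hat x\|\le1$. Then it reads $\Omega(K\log(2N/K))$ samples in the worst case, even if it chooses them adaptively.

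*Proof.* Let $k=\min(K,N/8)$ and $d=\lfloor N/k\rfloor\ge8$. Take $k$ disjoint blocks of $d$ frequencies. In block $j$, place a tone of amplitude $1/(2\sqrt k)$ at an independent uniform position $f_j$. Add independent complex Gaussian noise of variance $10^{-6}$ to each time sample. Rounding the samples to $O(\log N)$ bits changes the norms negligibly and cannot increase the divergence below.

With probability at least $0.99$, the spectrum of the noise has norm at most $0.01$. A successful output is then within $0.13$ of the noiseless spectrum.

Guess that $f_j$ is the position of the largest output entry in block $j$. A wrong guess forces a squared error of at least $1/(8k)$ in that block, so at most $0.14k$ guesses are wrong. Thus, for some $j$, the guess is right with probability at least $1/2$.

Now delete tone $j$ and leave everything else unchanged. The guess is then right with probability $1/d$.

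Given all the positions, deleting the tone changes the mean of every sample by $1/(2\sqrt k)$ in modulus, wherever that sample is taken. By the chain rule, the Kullback–Leibler divergence between the two experiments after $m$ adaptive samples is at most $10^6m/(4k)$. Data processing gives
$$\frac{10^6m}{4k}\ge\frac12\ln d-\ln2\ge\frac16\ln d .\qquad∎$$

Reading a sample takes one operation. So Theorem 2(a) is optimal for every $K$ when $\varepsilon\le1/10$. Theorem 2(b) is optimal throughout its range when $K\le N^{1-\Omega(1)}$.

## IV. Conclusions

For power-of-two lengths and signals with $\|\hat x\|\le1$, the word-RAM complexity of the sparse FFT at any fixed accuracy $\varepsilon\le1/10$ is $\Theta(K\log(2N/K))$. Generating and decoding the syndromes cost only a constant factor more than reading the samples. For $K\ge2^{\sqrt{\log N}}$, time $O(K\log N)$ also gives the $(1+\varepsilon)$ guarantee with additive error $2^{-(\log N)^c}$.

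These results are asymptotic. The saving $1-\theta$ is about $4.6\cdot10^{-7}$, and $c$ is smaller still. The bounds use bitwise operations and do not apply to arithmetic circuits. With additive error $N^{-O(1)}$, a word holds only a constant number of values, and our method does not reach time $O(K\log N)$.

## References

[1] S.-H. Hsieh, C.-S. Lu and S.-C. Pei, "Sparse fast Fourier transform for exactly and generally $K$-sparse signals by downsampling and sparse recovery," arXiv:1407.8315, 2014.

[2] H. Hassanieh, P. Indyk, D. Katabi and E. Price, "Nearly optimal sparse Fourier transform," *STOC*, 2012.

[3] A. C. Gilbert, S. Muthukrishnan and M. Strauss, "Improved time bounds for near-optimal sparse Fourier representations," *SPIE Wavelets XI*, 2005.

[4] P. Indyk, M. Kapralov and E. Price, "(Nearly) sample-optimal sparse Fourier transform," *SODA*, 2014.

[5] M. Kapralov, "Sample efficient estimation and recovery in sparse FFT via isolation on average," *FOCS*, 2017.

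[6] B. Ghazi, H. Hassanieh, P. Indyk, D. Katabi, E. Price and L. Shi, "Sample-optimal average-case sparse Fourier transform in two dimensions," arXiv:1303.1209, 2013.

[7] S. Pawar and K. Ramchandran, "A robust sub-linear time R-FFAST algorithm for computing a sparse DFT," arXiv:1501.00320, 2015.

[8] K. Do Ba, P. Indyk, E. Price and D. P. Woodruff, "Lower bounds for sparse recovery," *SODA*, 2010.

[9] OpenAI, "An explicit power saving for the exact discrete Fourier transform," preprint, github.com/openai/math, September 2026.

[10] A. Schönhage, "Storage modification machines," *SIAM J. Comput.*, vol. 9, 1980.

[11] T. M. Chan, S. Golan, T. Kociumaka, T. Kopelowitz and E. Porat, "Approximating text-to-pattern Hamming distances," *STOC*, 2020.

[12] D. Coppersmith, "An approximate Fourier transform useful in quantum factoring," IBM Research Report RC 19642, 1994.

[13] G. D. Kahanamoku-Meyer, J. Blue, T. Bergamaschi, C. Gidney and I. L. Chuang, "A log-depth in-place quantum Fourier transform that rarely needs ancillas," preprint, 2025.

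[14] F. Jelinek, "Fast sequential decoding algorithm using a stack," *IBM J. Res. Dev.*, vol. 13, 1969.

[15] C. Anderson and M. D. Dahleh, "Rapid computation of the discrete Fourier transform," *SIAM J. Sci. Comput.*, vol. 17, 1996.

[16] V. L. Arlazarov, E. A. Dinic, M. A. Kronrod and I. A. Faradzhev, "On economical construction of the transitive closure of a directed graph," *Dokl. Akad. Nauk SSSR*, vol. 194, 1970.

[17] E. Biham, "A fast new DES implementation in software," *Fast Software Encryption*, 1997.

[18] M. L. Fredman and D. E. Willard, "Surpassing the information theoretic bound with fusion trees," *J. Comput. Syst. Sci.*, vol. 47, 1993.
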